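# Feature-specific sample complexities for policy evaluation with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the number of samples needed to estimate the temporal difference (TD) fixed point depends on the feature map, given independent on-policy transitions. A known high-probability guarantee scales with the largest leverage score, but the lower bound supporting this dependence uses only state-aggregation features. We prove a lower bound for every feature map of dimension at least two. It is matched by an upper bound, up to a universal constant at high confidence and up to the dimension otherwise. For long horizons, the leverage is replaced by the square of a *hereditary Lebesgue constant*, which measures how much least-squares projection can amplify a reward after states are merged. The key step shows that, for given features, rewards and stationary distribution, all normalized TD fixed points lie in one explicit polytope. As an application, row and column indicators on a square grid force every estimator to use exponentially many samples, although polynomially many suffice to learn the exact value function.

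**Index Terms.** Policy evaluation, temporal difference learning, minimax lower bounds, function approximation, Lebesgue constant.

## I. Introduction

Policy evaluation asks for the long-run reward of a fixed policy, given sampled transitions. When the state space is large, the value function is approximated in the span of $d$ features, and the usual target is the TD fixed point $\theta^\star$ [2]. Since the practitioner chooses the features, it is useful to know what a given choice costs in samples.

Let $H=1/(1-\gamma)$ be the effective horizon, $\Sigma$ the feature covariance under the stationary distribution, and $L=\max_s\phi(s)^\top\Sigma^{-1}\phi(s)$ the largest leverage score. Li, Wu, Chi, Ma, Rinaldo and Wei [1] showed that, after a burn-in, averaged TD learning reaches error $\varepsilon$ with probability $1-\delta$ from

$$O\Big(\frac{L\,(1+\|\theta^\star\|_\Sigma^2)\,H^2\log(d/\delta)}{\varepsilon^2}\Big)$$

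samples. They also proved a minimax lower bound and concluded that the dependence on the feature map is sharp. That bound is built on a state-aggregation map with $L\asymp d$, so it does not determine the difficulty of any other feature map. This paper addresses that question.

*Two settings: given vs. arbitrary stationary distribution.* In the first setting, we fix the feature matrix $\Phi$ and the stationary distribution $\mu$, which together determine $L$. We then take the worst case over transitions and rewards. In the second, we fix only $\Phi$, since $\mu$ is usually outside the practitioner's control. Here $L$ is unbounded, and the guarantee above gives no uniform bound.

### A. Our main contributions

- **A replacement for the leverage.** We define a constant $\Lambda=\Lambda(\Phi,\mu)\le\sqrt L$. For every $(\Phi,\mu)$ with $d\ge2$, all long enough horizons and small $\varepsilon$, the minimax sample complexity $T^\star$ satisfies
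$$\frac{\Lambda^2H^3\log(1/\delta)}{\varepsilon^2}\lesssim T^\star\lesssim\frac{\Lambda^2H^3\,(d+\log(1/\delta))}{\varepsilon^2}.$$
The upper bound holds for all horizons and accuracies, with no burn-in.

- **A characterization for arbitrary $\mu$.** The same two bounds hold at every $\gamma\ge1/2$, with a constant $\Lambda_\gamma(\Phi)$ in place of $\Lambda$. This constant stays bounded as $\gamma\to1$, and its limit has an exact combinatorial formula.

- **An exponential lower bound for standard features.** For row and column indicators on a grid, order $2^dH^3/\varepsilon^2$ samples are necessary once $H\gtrsim d^2$. Least-squares regression on the same features needs only polynomially many.

| paper | bound | feature map | sample complexity |
|---|---|---|---|
| [1], using $\lVert\theta^\star\rVert_\Sigma\le H$ | upper | any | $LH^4\varepsilon^{-2}\log(d/\delta)$, plus burn-in |
| [1] | lower | state aggregation | $dH^3\varepsilon^{-2}$ |
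| **Theorem 2** | upper | any | $\Lambda^2H^3\varepsilon^{-2}(d+\log(1/\delta))$ |
| **Theorem 3** ($H$ large) | lower | any with $d\ge2$ | $\Lambda^2H^3\varepsilon^{-2}\log(1/\delta)$ |
| **Theorem 5** ($H\gtrsim d^2$) | lower | additive | $2^dH^3\varepsilon^{-2}\log(1/\delta)$ |

*Table I. Comparison with prior results, up to universal constants.*

### B. Other related works

*Finite-sample guarantees for policy evaluation.* Fast rates for TD learning commonly depend on the smallest eigenvalue of $\Sigma$ [3]–[5]. Recent work gives rates that are robust to ill-conditioning [6], [7], and [6] includes a lower bound for the TD algorithm itself. Instance-dependent bounds in terms of the noise of a given chain appear in [8]–[10], and approximation factors are studied in [11]. To our knowledge, none of these works determines the minimax sample complexity of an arbitrary given feature map.

*Weighted least squares.* A weighted least-squares solution is a convex combination of interpolants [12], and is therefore bounded uniformly over the weights [13]. Forsgren [14] extended this to symmetric diagonally dominant weight matrices. For reversible chains, the TD fixed point minimizes a quadratic of that type [15]. Our structural theorem builds on these ideas. The additional step is a reduction from arbitrary chains to symmetric weights, in the spirit of the pairwise transfers of majorization theory [16].

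*Stationarity and aggregation.* Our estimator uses the fact that both ends of a transition have the same law. Peng and Schick [17] studied variance reduction from this constraint for general bivariate data. The sup-norm stability of state aggregation is classical [18].

### C. Notation

For functions on $\mathcal S$, we write $\langle f,g\rangle_\mu=\sum_s\mu(s)f(s)g(s)$, with norm $\|f\|_\mu$, and $\|f\|_{1,\mu}=\sum_s\mu(s)|f(s)|$. A *pair* $e=\{s,s'\}$ consists of two distinct states in an arbitrary fixed order, and $\nabla_ef=f(s)-f(s')$. The letters $c,c_1,C,C_1,\dots$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

## II. Problem formulation

### A. Model and settings

Let $\mathcal S$ be a finite state space and $\gamma\in[0,1)$. An *instance* is a reward $r:\mathcal S\to[0,1]$ together with a law $p(s,s')=\mu(s)P(s'\mid s)$ whose two marginals both equal a distribution $\mu$ of full support. As in [1], an estimator sees $T$ independent transitions $(s_t,s_t')\sim p$ and the rewards $r(s_t)$.

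The matrix $\Phi$ has rows $\phi(s)^\top$, full column rank $d$, and column space $\mathcal V$. Only $\mathcal V$ matters below, so one may assume $\|\phi(s)\|_2\le1$. With $\Sigma=\mathbb E[\phi(s)\phi(s)^\top]$, we have $\|\theta\|_\Sigma=\|\Phi\theta\|_\mu$, and $\|u\|_\infty\le\sqrt L\,\|u\|_\mu$ for $u\in\mathcal V$.

### B. Policy evaluation with linear approximation

The target is $\theta^\star=A^{-1}b$, where $A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$ and $b=\mathbb E[\phi(s)r(s)]$. We work with the normalized function $v^\star=(1-\gamma)\Phi\theta^\star$. Define

$$a(g,u)=H\,\mathbb E\big[g(s)(u(s)-\gamma u(s'))\big]=\langle g,u\rangle_\mu+\gamma H\,\mathbb E\big[g(s)(u(s)-u(s'))\big].\tag{1}$$

Then $v^\star$ is the unique element of $\mathcal V$ with

$$a(g,v^\star)=\langle g,r\rangle_\mu\qquad\text{for all }g\in\mathcal V.\tag{2}$$

Equality of the marginals gives $a(g,g)=\|g\|_\mu^2+\frac{\gamma H}2\mathbb E(g(s)-g(s'))^2\ge\|g\|_\mu^2$. In particular, $\|v^\star\|_\mu\le1$.

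A *network* is a family of numbers $c_e\ge0$ with $\sum_{e\ni s}c_e\le\mu(s)$. It defines a reversible chain by $p(s,s')=c_{\{s,s'\}}$ for $s\ne s'$, with the remaining mass on the diagonal. For a network,

$$a(g,u)=\langle g,u\rangle_\mu+\gamma H\sum_ec_e\,\nabla_eg\,\nabla_eu.\tag{3}$$

Let $T^\star_{\Phi,\mu}(\varepsilon,\delta)$ be the least $T$ for which some estimator achieves $\|\widehat\theta-\theta^\star\|_\Sigma\le\varepsilon$ with probability at least $1-\delta$ on every instance with marginal $\mu$. Define $T^\star_\Phi(\varepsilon,\delta)$ in the same way over all instances. Our lower bounds remain valid if $r$ and $\mu$ are known and the chain must be irreducible and aperiodic (see Lemma 4).

## III. Evaluation under a given stationary distribution

### A. The hereditary Lebesgue constant

For a set $\mathcal E$ of pairs, let

$$\mathcal V_{\mathcal E}=\{u\in\mathcal V:\ \nabla_eu=0\text{ for all }e\in\mathcal E\}.$$

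These are the functions that survive when the paired states are merged. Let $\Pi_{\mathcal E}$ be the orthogonal projection onto $\mathcal V_{\mathcal E}$ in $L^2(\mu)$, and define

$$\Lambda(\Phi,\mu)=\max_{\mathcal E}\ \max_{r\in[0,1]^{\mathcal S}}\|\Pi_{\mathcal E}\,r\|_\infty.$$

The term $\mathcal E=\emptyset$ is, within a factor of two, the usual Lebesgue constant of least-squares projection.

**Theorem 1 (The fixed-point polytope).** *For every $\gamma\in[0,1)$ and every instance with marginal $\mu$ and reward $r$,*

$$v^\star\in\operatorname{conv}\{\Pi_{\mathcal E}\,r:\ \mathcal E\text{ a set of pairs}\}.$$

*Conversely, for each $\mathcal E$ there is a network with marginal $\mu$ for which $v^\star\to\Pi_{\mathcal E}r$ as $\gamma\to1$.*

Let $\Lambda_\gamma(\Phi,\mu)$ be the maximum of $\|v^\star\|_\infty$ over instances with marginal $\mu$, which is attained by compactness. Theorem 1 gives $\Lambda_\gamma(\Phi,\mu)\le\Lambda(\Phi,\mu)$, with equality in the limit $\gamma\to1$. Lemma 3 shows that both constants lie in $[1/2,\sqrt L]$.

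*Proof sketch and technical novelty.* The form $a$ is generally not symmetric. However, its action on the single function $v^\star$ can be reproduced by nonnegative symmetric weights on pairs. As one such weight grows from $0$ to $\infty$, the solution moves along a line segment, whose endpoints correspond to ignoring the pair and to merging it. The details are in Section V.

### B. Sample complexity without leverage

Fix $B\ge1/2$ and let $\mathcal K=\{u\in\mathcal V:\|u\|_\infty\le B\}$. Define

$$Z(g,u)=H\big(g(s')-\gamma g(s)\big)u(s')-g(s)r(s),\tag{4}$$

and let $\widehat Z(g,u)$ be its sample average. The temporal difference in (4) acts on the test function $g$, whereas in TD learning it acts on $u$. Choose $\widehat v\in\mathcal K$ such that

$$\widehat Z(\widehat v-u,\widehat v)\le0\qquad\text{for all }u\in\mathcal K,\tag{5}$$

and define $\widehat\theta$ by $\Phi\widehat\theta=H\widehat v$. Such a point exists, because a variational inequality with a continuous operator on a nonempty compact convex set has a solution [19].

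**Theorem 2.** *For every instance with $\|v^\star\|_\infty\le B$, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\widehat\theta-\theta^\star\|_\Sigma^2\le C\,\frac{B^2H^3\,(d+\log(1/\delta))}{T}.$$

By Theorem 1, the choice $B=\Lambda(\Phi,\mu)$ is valid for every instance with marginal $\mu$.

### C. Minimax lower bounds

**Theorem 3.** *For every $(\Phi,\mu)$ with $d\ge2$, there is $\gamma_0<1$ with the following property. If $\gamma\ge\gamma_0$, $\delta\le1/8$ and $\varepsilon\le cH\Lambda(\Phi,\mu)/\sqrt L$, then*

$$T^\star_{\Phi,\mu}(\varepsilon,\delta)\ge c\,\frac{\Lambda(\Phi,\mu)^2H^3\log(1/\delta)}{\varepsilon^2}.$$

The proof is in Appendix B. Combining the three theorems gives the following.

**Corollary 1.** *Under the conditions of Theorem 3, if also $\log(1/\delta)\ge d$, then*

$$T^\star_{\Phi,\mu}(\varepsilon,\delta)\asymp\frac{\Lambda(\Phi,\mu)^2\log(1/\delta)}{(1-\gamma)^3\varepsilon^2}.$$

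*Comparisons to prior literature.* In this regime, the leverage factor of [1] is necessary exactly when $\Lambda^2\asymp L$. Lemma 3 shows that both extremes occur.

- If $\|u\|_{1,\mu}\ge\nu\|u\|_\mu$ on $\mathcal V$, then $\Lambda^2\ge\nu^2L/4$. The leverage factor is thus sharp for all designs with $\nu\asymp1$.
- For state aggregation, $\Lambda=1$ for every $\mu$, while $L$ is the reciprocal of the smallest cell probability. Theorem 2 then requires $O((d+\log(1/\delta))H^3/\varepsilon^2)$ samples. This matches the construction in [1], so the term $d$ in Theorem 2 cannot be removed in general.

## IV. Evaluation under an arbitrary stationary distribution

### A. Sample complexity of a feature map

Put $\Lambda_\gamma(\Phi)=\sup_\mu\Lambda_\gamma(\Phi,\mu)$ and $\Lambda(\Phi)=\sup_\mu\Lambda(\Phi,\mu)$. By Theorem 1, $\Lambda_\gamma(\Phi)\le\Lambda(\Phi)$, with equality in the limit $\gamma\to1$.

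Call $u\in\mathcal V$ *pinned* if it is the only solution in $\mathcal V$ of some system of equations of the forms

$$u(s)=0,\qquad u(s)=1,\qquad u(s)=u(s').$$

There are finitely many pinned functions.

**Proposition 1.** $\Lambda(\Phi)=\max\{\|u\|_\infty:\ u\text{ pinned}\}<\infty$.

The next lower bound needs no long-horizon assumption, at the price of a modest change in $\mu$.

**Theorem 4.** *For every $(\Phi,\mu)$ with $d\ge2$ and every $\gamma\ge1/2$, there are a distribution $\mu'\ge\mu/17$ and $\varepsilon_0>0$ such that*

$$T^\star_{\Phi,\mu'}(\varepsilon,\delta)\ge c\,\frac{\Lambda_\gamma(\Phi,\mu)^2H^3\log(1/\delta)}{\varepsilon^2}\qquad\text{for all }\varepsilon\le\varepsilon_0,\ \delta\le1/8.$$

Apply this to a $\mu$ with $\Lambda_\gamma(\Phi,\mu)\ge\Lambda_\gamma(\Phi)/2$, and apply Theorem 2 with $B=\Lambda_\gamma(\Phi)$.

**Corollary 2.** *Let $d\ge2$ and $\gamma\ge1/2$. For all $\delta\le1/8$ and $\varepsilon\le\varepsilon_0(\Phi,\gamma)$,*

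$$\frac{\Lambda_\gamma(\Phi)^2H^3\log(1/\delta)}{\varepsilon^2}\lesssim T^\star_\Phi(\varepsilon,\delta)\lesssim\frac{\Lambda_\gamma(\Phi)^2H^3(d+\log(1/\delta))}{\varepsilon^2}.$$

Thus every feature map on a finite state space admits a guarantee with no coverage assumption, and its horizon exponent is three whenever $d\ge2$. The constant, however, can be very large.

### B. An exponential lower bound for additive features

Let $\mathcal S=\{0,\dots,m\}^2$ with $m\ge1$, and let $\mathcal V$ consist of the functions $u(i,j)=\alpha_i+\beta_j$. Then $d=2m+1$. This is tile coding with one row tiling and one column tiling [20], and it is also the simplest factored value function [21].

**Theorem 5.** *For additive features, the following hold.*

*(a) At $\gamma=0$ we have $\Lambda_0(\Phi)\le m+1$. For every $\gamma\in(0,1)$ we have $2(2\gamma)^{m-1}\le\Lambda_\gamma(\Phi)\le4^{m+1}$.*

*(b) There is a distribution $\mu$, depending only on $m$, such that for $H\ge6400m^2$, $\varepsilon\le H/1296$ and $\delta\le1/8$,*

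$$T^\star_{\Phi,\mu}(\varepsilon,\delta)\ge c\,\frac{4^mH^3\log(1/\delta)}{\varepsilon^2}.$$

By part (a) and Corollary 2, the cost at small $\varepsilon$ is exponential in $m$ for every fixed $\gamma>1/2$. By part (b), once $H\gtrsim m^2$, it is exponential even when $\varepsilon$ is a constant fraction of the value range.

Three neighboring problems on the same grid need only polynomially many samples, by Theorem 2:

- least-squares regression on these features, which is the case $\gamma=0$;
- estimating the exact value function, since tabular features have $\Lambda=1$ and dimension $(m+1)^2$;
- estimating its best additive approximation in $L^2(\mu)$ for known $\mu$, by projecting the tabular estimate.

In particular, reducing the dimension from $(m+1)^2$ to $2m+1$ makes the TD fixed point exponentially harder to estimate.

*Comparisons to TD learning.* The authors of [1] conjecture that the minimax horizon dependence is the tabular one, and that TD learning attains it. With the feature map held fixed, Corollary 2 confirms the first part. The second part fails in this formulation.

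To see this, let $\zeta=r(s)+\gamma\phi(s')^\top\theta^\star-\phi(s)^\top\theta^\star$. For least-squares TD, and for averaged TD with stepsizes proportional to $t^{-\kappa}$ with $\kappa\in(1/2,1)$, the error $\sqrt T(\widehat\theta-\theta^\star)$ is asymptotically normal with covariance $W=A^{-1}\mathbb E[\zeta^2\phi(s)\phi(s)^\top]A^{-\top}$ (see [22], [5]).

**Proposition 2.** *For additive features with $m=1$ and every $H\ge3$, some instance has $\|\Sigma^{1/2}W\Sigma^{1/2}\|\ge H^4/36$.*

On this four-state feature map, these algorithms therefore lose a factor of order $H$ against Theorem 2.

## V. Proof of Theorem 1 (fixed-point polytope)

**Step 1: reduction to symmetric weights.**

**Lemma 1.** *Let $p$ have equal marginals and let $v:\mathcal S\to\mathbb R$. There are weights $w_e\ge0$ such that, for every function $g$,*

$$\mathbb E\big[g(s)(v(s)-v(s'))\big]=\sum_ew_e\,\nabla_eg\,\nabla_ev.$$

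*Proof.* Fix $t\in\mathbb R$ and let $U=\{v>t\}$. For $x\in U$ and $y\notin U$, put

$$\alpha(x)=\mathbb P(s=x,\ s'\notin U),\qquad\beta(y)=\mathbb P(s=y,\ s'\in U).$$

Since the marginals agree, $\alpha$ and $\beta$ have the same total mass $q$. Hence

$$\mathbb E\big[g(s)(\mathbf 1_U(s)-\mathbf 1_U(s'))\big]=\frac1q\sum_{x\in U,\,y\notin U}\alpha(x)\beta(y)\big(g(x)-g(y)\big),$$

where the right side is read as zero if $q=0$.

Integrate over $t$. The left side becomes $\mathbb E[g(s)(v(s)-v(s'))]$. The right side becomes a nonnegative combination of the differences $g(x)-g(y)$ with $v(x)>v(y)$, with coefficients independent of $g$. Dividing each coefficient by $v(x)-v(y)$ gives the weights. ∎

Apply Lemma 1 to $v^\star$ and absorb $\gamma H$ into the weights. By (1) and (2), $v^\star$ is the unique solution of the following problem with $\mathcal E=\emptyset$:

$$v\in\mathcal V_{\mathcal E},\qquad\langle g,v\rangle_\mu+\sum_ew_e\nabla_eg\,\nabla_ev=\langle g,r\rangle_\mu\quad\text{for all }g\in\mathcal V_{\mathcal E}.\tag{6}$$

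**Step 2: varying one weight.**

**Lemma 2.** *Let $[\cdot,\cdot]$ be an inner product on a subspace $\mathcal W$. Let $v,k\in\mathcal W$ satisfy $[g,v]=\langle g,r\rangle_\mu$ and $[g,k]=\nabla_eg$ for all $g\in\mathcal W$, and put $R=[k,k]=\nabla_ek$. If $w\,\nabla_eg\,\nabla_eu$ is added to $[g,u]$, where $w\ge0$, then the solution $v$ changes to*

$$v^{(w)}=v-\frac{w\,\nabla_ev}{1+wR}\,k.\tag{7}$$

*Moreover, $v^{(w)}$ is a convex combination of $v$ and the solution of the original problem on $\mathcal W\cap\ker\nabla_e$.*

*Proof.* Formula (7) gives $\nabla_ev^{(w)}=\nabla_ev/(1+wR)$, and substitution verifies the equation. If $R=0$, then $v^{(w)}=v$. Otherwise, $v^{(\infty)}=v-(\nabla_ev/R)k$ lies in $\ker\nabla_e$ and solves the restricted problem. Finally, $v^{(w)}=(v+wR\,v^{(\infty)})/(1+wR)$. ∎

We now show that, for all $\mathcal E$ and $w$, the solution of (6) lies in the stated convex hull. Use induction on the number of positive weights. With none, the solution is $\Pi_{\mathcal E}r$. If $w_e>0$, Lemma 2 writes the solution as a convex combination of two solutions with $w_e=0$, one for $\mathcal E$ and one for $\mathcal E\cup\{e\}$. This completes the induction.

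**Step 3: attaining the projections.** Given $\mathcal E$, take the network

$$c_e=\frac{\min_s\mu(s)}{2|\mathcal S|}\,\mathbf 1\{e\in\mathcal E\}.\tag{8}$$

By (3), $a(g,u)=\langle g,(I+\gamma HQ)u\rangle_\mu$, where $Q$ is a positive semidefinite operator on $\mathcal V$ with kernel $\mathcal V_{\mathcal E}$. Diagonalizing $Q$ shows that

$$(I+\gamma HQ)^{-1}\to\Pi_{\mathcal E}\quad\text{on }\mathcal V\text{ as }\gamma\to1.\tag{9}$$

Hence $v^\star=(I+\gamma HQ)^{-1}\Pi_\emptyset r\to\Pi_{\mathcal E}r$. ∎

## VI. Proof of Theorem 2 (upper bound)

**Step 1: mean and variance.** Since $s$ and $s'$ have the same law, (1) and (2) give $\mathbb EZ(g,u)=a(g,u-v^\star)$ for $g,u\in\mathcal V$. For the same reason,

$$\mathbb E\big(g(s')-\gamma g(s)\big)^2=(1+\gamma^2)\|g\|_\mu^2-2\gamma\,\mathbb E[g(s)g(s')]\le\frac{2a(g,g)}H.$$

For $\rho>0$, define a norm on $\mathcal V$ by

$$\|g\|_*=\max\Big\{\frac{\sqrt{a(g,g)}}\rho,\ \frac{\|g\|_\infty}{2B}\Big\},$$

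and let $\mathcal G$ be its unit ball. For $g\in\mathcal G$ and $u\in\mathcal K$, the assumption $B\ge1/2$ yields

$$|Z(g,u)|\le4HB^2+2B\le8HB^2,\qquad\mathbb EZ(g,u)^2\le4HB^2\rho^2+2\rho^2\le12HB^2\rho^2.$$

**Step 2: a uniform deviation bound.** Let $D=\widehat Z-\mathbb EZ$ and $S=\sup_{\mathcal G\times\mathcal K}|D|$. Both $\mathcal G$ and $\mathcal K$ are unit balls of norms in dimension $d$. Each therefore has a $1/4$-net, in its own norm, of size at most $9^d$.

The function $D$ is linear in $g$ and affine in $u$. Its linear part in $u$ is $\frac12(D(g,u)-D(g,-u))$, which is bounded by $S$ on $\mathcal G\times\mathcal K$. Moving either argument to a nearest net point thus changes $D$ by at most $S/4$. So $S$ is at most twice the maximum of $|D|$ over the nets.

Put $x=d\log81+\log(2/\delta)$. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,

$$S\le C_1\Big(\rho\sqrt{\frac{HB^2x}T}+\frac{HB^2x}T\Big).$$

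Taking $\rho^2=C_2HB^2x/T$ with $C_2$ large enough makes $S\le\rho^2$.

**Step 3: controlling the error.** Let $g=\widehat v-v^\star$, so that $\|g\|_\infty\le2B$. Since $v^\star\in\mathcal K$, condition (5) gives $\widehat Z(g,\widehat v)\le0$. Therefore

$$a(g,g)\le-D(g,\widehat v)\le S\|g\|_*\le\max\big\{\rho\sqrt{a(g,g)},\ \rho^2\big\}.$$

It follows that $\|g\|_\mu^2\le a(g,g)\le\rho^2$. Multiplying by $H^2$ proves the theorem. ∎

## VII. Discussion

At high confidence, the statistical difficulty of a feature map is determined by how large its TD fixed points can be in sup norm. For long horizons, this size is the hereditary Lebesgue constant. It can be far smaller than $\sqrt L$, and exponentially larger than the constant that governs regression.

Several questions remain open. At constant confidence, our bounds differ by a factor of $d$. For a given $\mu$, Theorem 3 requires a horizon above a threshold that depends on $(\Phi,\mu)$, and Theorem 4 removes this condition only by changing $\mu$. We also make no claim about the computational cost of solving (5) or evaluating $\Lambda$. Finally, both Lemma 1 and the estimator rely on equal marginals, so the off-policy setting needs different arguments.

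## Appendix A. Preliminary facts

We repeatedly use the following observation. For any function $k$, one of the rewards $r=\mathbf 1\{k>0\}$ and $r=\mathbf 1\{k<0\}$ satisfies

$$|\langle k,r\rangle_\mu|\ge\tfrac12\|k\|_{1,\mu}.\tag{10}$$

**Lemma 3.** *For every $(\Phi,\mu)$, the following hold.*

1. *$1/2\le\Lambda_\gamma(\Phi,\mu)\le\Lambda(\Phi,\mu)\le\sqrt L$.*
2. *If $\|u\|_{1,\mu}\ge\nu\|u\|_\mu$ on $\mathcal V$, then $\Lambda(\Phi,\mu)\ge\nu\sqrt L/2$.*
3. *If $\mathcal V$ consists of the functions constant on the cells of a partition, then $\Lambda(\Phi,\mu)=1$.*
4. *If $d\ge2$, there is a pair $e$ such that the representer $k\in\mathcal V$ of $\nabla_e$ under $\langle\cdot,\cdot\rangle_\mu$ has $\|k\|_{1,\mu}\ge1$.*

*Proof.* First, $\|\Pi_{\mathcal E}r\|_\infty\le\sqrt L\,\|\Pi_{\mathcal E}r\|_\mu\le\sqrt L$.

Next let $K_s=\Phi\Sigma^{-1}\phi(s)$, so that $(\Pi_\emptyset f)(s)=\langle K_s,f\rangle_\mu$ and $\max_s\|K_s\|_\mu^2=L$. The empty network has $v^\star=\Pi_\emptyset r$, so (10) gives $\Lambda_\gamma(\Phi,\mu)\ge\frac12\max_s\|K_s\|_{1,\mu}$. This proves item 2. If $s$ maximizes $|u|$ for some nonzero $u\in\mathcal V$, then $u(s)=\langle K_s,u\rangle_\mu$ forces $\|K_s\|_{1,\mu}\ge1$. Together with Theorem 1, this proves item 1.

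In item 3, every $\Pi_{\mathcal E}$ is a conditional expectation.

For item 4, take a nonzero $u\in\mathcal V$ vanishing at some state $s_1$, let $s_0$ maximize $|u|$, and put $e=\{s_0,s_1\}$. Then $\|u\|_\infty=|\langle k,u\rangle_\mu|\le\|k\|_{1,\mu}\|u\|_\infty$. ∎

**Lemma 4.** *Suppose two instances $(p_0,r)$ and $(p_1,r)$ have the same marginal $\mu$, and their normalized fixed points satisfy $\|v_0-v_1\|_\mu\ge3\varepsilon/H$. Then, for $\delta\le1/8$,*

$$T^\star_{\Phi,\mu}(\varepsilon,\delta)\ge\frac{\log(1/\delta)}{3\,\chi^2(p_1\|p_0)}.$$

*Proof.* The two targets are more than $2\varepsilon$ apart, so a valid estimator yields a test with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality [23, Ch. 2], their sum is at least $\frac12\exp(-T\,\mathsf{KL}(p_1\|p_0))$. Now use $\mathsf{KL}\le\chi^2$ and $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. ∎

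Replacing each $p_i$ by $(1-\tau)p_i+\tau\,\mu\otimes\mu$ preserves $\mu$ and does not increase the divergence. For small $\tau>0$, the targets remain more than $2\varepsilon$ apart. The bound therefore also holds over irreducible aperiodic chains.

*Proof of Proposition 1.* We use the following fact [12]. If $X$ has full column rank $\ell$, then any least-squares solution of $Xz\approx y$ with positive diagonal weights is a convex combination of the vectors $X_J^{-1}y_J$. Here $J$ ranges over the sets of $\ell$ linearly independent rows.

Apply this to a basis of $\mathcal V_{\mathcal E}$; the case $\mathcal V_{\mathcal E}=\{0\}$ is trivial. For $r\in\{0,1\}^{\mathcal S}$, it shows that $\Pi_{\mathcal E}r$ is a convex combination of pinned functions. By linearity, the same holds for $r\in[0,1]^{\mathcal S}$.

Conversely, let $u\ne0$ be pinned by the pairs $\mathcal E$ and by values $r(s)\in\{0,1\}$ on a set $J$. Then $J$ is nonempty, and restriction to $J$ is injective on $\mathcal V_{\mathcal E}$. Let $\mu$ tend to the uniform distribution on $J$. The limiting normal equations are nonsingular and have solution $u$, so $\Pi_{\mathcal E}r\to u$. ∎

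## Appendix B. Proofs of Theorems 3 and 4 (minimax lower bounds)

### A. One uncertain transition

**Lemma 5.** *Let $\gamma\ge1/2$, and take a network with $\sum_{e'\ni s}c_{e'}\le\mu(s)/2$ for all $s$. For a pair $e=\{s_0,s_1\}$, let $k\in\mathcal V$ satisfy $a(g,k)=\nabla_eg$ for all $g\in\mathcal V$. Suppose that $R=a(k,k)>0$ and*

$$f:=\frac1{\gamma HR}\le\frac14\min\{\mu(s_0),\mu(s_1)\}.$$

*Then, for $\delta\le1/8$ and $\varepsilon\le H\|k\|_{1,\mu}\|k\|_\mu/(36R)$,*

$$T^\star_{\Phi,\mu}(\varepsilon,\delta)\ge c\,\frac{\|k\|_{1,\mu}^2\|k\|_\mu^2}R\cdot\frac{H^3\log(1/\delta)}{\varepsilon^2}.$$

*Proof.* Choose $r$ as in (10), and let $v$ be the normalized fixed point of the network. Since $a$ is symmetric here, $\nabla_ev=a(k,v)=\langle k,r\rangle_\mu$.

For $h\in[0,1]$, increase $c_e$ by $(1+h)f$ and call the resulting law $p_h$. It is valid and has marginal $\mu$. By (7) with $w=(1+h)/R$, its fixed point is

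$$v_h=v-\frac{1+h}{2+h}\cdot\frac{\nabla_ev}R\,k.$$

Since $\frac{1+h}{2+h}-\frac12\ge\frac h6$, we obtain

$$\|v_h-v_0\|_\mu\ge\frac{h\,\|k\|_{1,\mu}\|k\|_\mu}{12R}.$$

The laws $p_h$ and $p_0$ differ by $hf$ on four entries, each of $p_0$-mass at least $f$. Hence $\chi^2(p_h\|p_0)\le4h^2f\le8h^2/(HR)$. Apply Lemma 4 with $h=36R\varepsilon/(H\|k\|_{1,\mu}\|k\|_\mu)$. ∎

### B. Proof of Theorem 3

Write $\Lambda=\Lambda(\Phi,\mu)$. We first find $\mathcal E$ and $e$ such that the representer $\bar k\in\mathcal V_{\mathcal E}$ of $\nabla_e$ under $\langle\cdot,\cdot\rangle_\mu$ satisfies $\|\bar k\|_{1,\mu}\ge\Lambda/2$.

If $\Lambda<2$, take $\mathcal E=\emptyset$ and use item 4 of Lemma 3. Otherwise, choose $v=\Pi_{\mathcal E}r$ and $s_0$ with $|v(s_0)|=\Lambda$. Since $\|v\|_\mu\le1$, some state $s_1$ has $|v(s_1)|\le1$. For $e=\{s_0,s_1\}$,

$$\|\bar k\|_{1,\mu}\ge|\langle\bar k,r\rangle_\mu|=|\nabla_ev|\ge\Lambda/2.$$

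Now take the network (8), and let $k,R,f$ be as in Lemma 5. By (9), as $\gamma\to1$ we have $k\to\bar k$, $R=\nabla_ek\to\|\bar k\|_\mu^2$ and $f\to0$. So for $\gamma$ close enough to one, the lemma applies with $\|k\|_{1,\mu}\ge\Lambda/3$ and $\|k\|_\mu^2\ge R/2$. This gives the stated bound.

Finally, $R=\nabla_ek\le2\sqrt L\,\|k\|_\mu\le2\sqrt{LR}$, so $R\le4L$. The range of $\varepsilon$ allowed by Lemma 5 therefore includes all $\varepsilon\le cH\Lambda/\sqrt L$. ∎

### C. Proof of Theorem 4

**Step 1: a base instance.** Write $\lambda=\Lambda_\gamma(\Phi,\mu)\ge1/2$. There are an instance $(p,r)$ with marginal $\mu$ and states $s_0,s_1$ such that

$$\Delta:=|v^\star(s_0)-v^\star(s_1)|\ge\max\{1/2,\ \lambda/3\}.$$

If $\lambda\le3/2$, use the empty network, item 4 of Lemma 3 and (10). Otherwise, use an instance attaining $\lambda$, for which $\|v^\star\|_\mu\le1$ gives a gap of at least $\lambda-1$.

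Write $a(\Phi x,\Phi z)=x^\top A_0z$ and $v^\star=\Phi x_0$, so that $A_0x_0=b$. Let $\Psi$ be the $2\times d$ matrix with rows $\phi(s_0)^\top$ and $\phi(s_1)^\top$. Put

$$y_0=\Psi x_0,\qquad\bar r=(r(s_0),r(s_1))^\top,\qquad\xi=(1,-1)^\top.$$

**Step 2: adding a two-state component.** For $\omega\in[0,1]$, let $q_\omega$ be the measure on $\{s_0,s_1\}^2$ with off-diagonal entries $\omega/(\gamma H)$ and diagonal entries $1-\omega/(\gamma H)$. These are nonnegative because $\gamma H\ge1$. For $t\ge0$, set

$$p_{t,\omega}=\frac{p+tq_\omega}{1+2t}.$$

Its marginal $\mu_t$ does not depend on $\omega$, and $\mu_t\ge\mu/(1+2t)$. Its normalized fixed point $\Phi x$ solves $Fx=b+t\Psi^\top\bar r$, where

$$F=A_0+t\Psi^\top M\Psi,\qquad M=I+\omega\xi\xi^\top.$$

With $G=t\Psi F^{-1}\Psi^\top$ and $y=\Psi x$, direct calculation gives

$$y=y_0-G(My_0-\bar r),\qquad\partial_\omega y=-(\xi^\top y)\,G\xi.\tag{11}$$

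For every $z$, we also have

$$z^\top Fz\ge\|\Phi z\|_\mu^2+t\|\Psi z\|_2^2.\tag{12}$$

**Step 3: choosing its mass.** Fix $\omega=1/2$. Then $\|M\|=2$, so $\|My_0\|_2\le3\lambda$ and $\|My_0-\bar r\|_2\le6\lambda$.

Let $z=F^{-1}b$. Since $z^\top Fz=z^\top b\le\|\Phi z\|_\mu$, inequality (12) gives $t\|\Psi z\|_2^2\le1/4$. Moreover,

$$GMy_0=\Psi F^{-1}(F-A_0)x_0=y_0-\Psi z.$$

At $t=8$, we obtain $|\xi^\top GMy_0|\ge\Delta-1/4\ge\lambda/6$, and hence $\|G^\top\xi\|_2\ge1/18$. At $t=0$ we have $G=0$. By continuity, we may fix $t\in(0,8)$ with $\|G^\top\xi\|_2=1/36$. Put $\mu'=\mu_t\ge\mu/17$.

For this $t$, (11) gives $|\xi^\top y|\ge\lambda/3-\lambda/6=\lambda/6$. Applying (12) to $z'=F^{-\top}\Psi^\top\xi$ gives

$$\xi^\top G\xi=t\,z'^\top Fz'\ge t^2\|\Psi z'\|_2^2=\|G^\top\xi\|_2^2=36^{-2}.$$

Thus $\|G\xi\|_2\ge36^{-2}/\sqrt2$, and (11) yields $\|\partial_\omega y\|_2\ge2c_1\lambda$ for a universal $c_1$.

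**Step 4: testing.** Compare $\omega=1/2$ with $\omega=1/2+h$, and let $\bar t=t/(1+2t)$. Both $s_0$ and $s_1$ have $\mu'$-mass at least $\bar t$. So for small $h>0$, the two fixed points are at least $c_1\lambda h\sqrt{\bar t}$ apart in $L^2(\mu')$.

The two laws differ by $\bar th/(\gamma H)$ on four entries, each of mass at least $\bar t/(2\gamma H)$ under $p_{t,1/2}$. Their $\chi^2$-divergence is therefore at most $16\bar th^2/H$. For small $\varepsilon$, apply Lemma 4 with $h=3\varepsilon/(c_1\lambda H\sqrt{\bar t})$. ∎

## Appendix C. Proofs for additive features

Every $u\in\mathcal V$ satisfies

$$u(i,i)=u(i,0)+u(0,i)-u(0,0).\tag{13}$$

Define the disjoint sets

$$\mathcal S_0=\{(0,0),(1,0),(0,1)\},\qquad\mathcal S_i=\{(i,i),(i+1,0),(0,i+1)\}\ \ (1\le i<m),\qquad\mathcal S_m=\{(m,m)\}.$$

For $1\le i<m$, let $e_i=\{(i+1,0),(i,i)\}$ and $e_i'=\{(0,i+1),(i,i)\}$. By (13), merging these pairs forces $u(i,i)-u(0,0)$ to double at each step.

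### A. Proof of Theorem 5(a)

*The case $\gamma=0$.* Here $v^\star=\Pi_\emptyset r$, which by [12] is a convex combination of interpolants of $r$. View the states as edges of the complete bipartite graph on rows and columns. An interpolation set is then a spanning tree. The interpolant at $(i,j)$ is the alternating sum of $r$ along the tree path from row $i$ to column $j$. This path has at most $2m+1$ edges, so the sum has magnitude at most $m+1$.

*The upper bound.* Use the coordinates $(\alpha_i,\beta_j)$ with $\beta_0=0$. A pinned function solves a nonsingular $d\times d$ integer system. Each row, with its right-hand side appended, has Euclidean norm at most $2$. Cramer's rule and Hadamard's inequality bound each coordinate by $2^d$. Proposition 1 then gives $\Lambda(\Phi)\le2^{d+1}=4^{m+1}$.

*The lower bound.* Take a small $\tau>0$. For $1\le i<m$, set

$$c_{e_i}=c_{e_i'}=\mu(i+1,0)=\mu(0,i+1)=\tau^i,\qquad\mu(i,i)=2\tau^i.$$

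Give every other state outside $\mathcal S_0$ mass $\tau^m$, and divide the remaining mass equally over $\mathcal S_0$. Let $r=1$ at $(1,0)$ and $(0,1)$, and $r=0$ elsewhere.

By the upper bound, $v^\star$ stays bounded as $\tau\to0$. Test (2) with the indicators of row $1$ and column $1$, and with the constant function. This gives $v^\star(1,0)\to1$, $v^\star(0,1)\to1$ and $v^\star(0,0)\to0$.

In row $i+1$, the state $(i+1,0)$ has mass $\tau^i$ and always moves to $(i,i)$. All other states in that row have mass $O(\tau^{i+1})$. Testing with the row's indicator gives

$$v^\star(i+1,0)=\gamma v^\star(i,i)+O(\tau),$$

and the same holds for $(0,i+1)$. By (13), $v^\star(m,m)\to2(2\gamma)^{m-1}$. ∎

### B. Proof of Theorem 5(b)

**Step 1: the construction.** Let $u^\circ(i,j)=x_i+x_j$, where $x_0=0$ and $x_i=2^{i-1}$ for $i\ge1$. Then $|u^\circ|\le1$ on $\mathcal S_0$, and $u^\circ=2^i$ on $\mathcal S_i$ for $i\ge1$.

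Put $\eta=1/(200m)$. For $i\ge1$, give each state of $\mathcal S_i$ mass $\eta4^{-i}$. Since $3m\eta<1/64$, we can give the states outside $\mathcal S_0\cup\dots\cup\mathcal S_m$ positive masses so small that

$$\sum_{s\notin\mathcal S_0}\mu(s)u^\circ(s)^2\le\frac1{64}.\tag{14}$$

Divide the remaining mass equally over $\mathcal S_0$, so that each of its states has mass at least $1/4$.

Take the network $c_{e_i}=c_{e_i'}=\eta4^{-i-1}$, which satisfies the degree condition of Lemma 5. Let $e=\{(m,m),(0,0)\}$, and let $k,R,f$ be as in that lemma.

**Step 2: bounding $R$.** Iterating (13) gives, for every $u\in\mathcal V$,

$$2^{-m}\nabla_eu=\tfrac12u(1,0)+\tfrac12u(0,1)-u(0,0)+\sum_{i=1}^{m-1}2^{-i-1}\big(\nabla_{e_i}u+\nabla_{e_i'}u\big).$$

By (3) and the Cauchy–Schwarz inequality,

$$4^{-m}(\nabla_eu)^2\le\Big(6+\frac{2m}{\gamma H\eta}\Big)a(u,u)\le9\,a(u,u).$$

Taking $u=k$ yields $R\le9\cdot4^m$.

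**Step 3: bounding $k$ from below.** The function $u^\circ$ is constant on every pair of the network, so $a(u^\circ,k)=\langle u^\circ,k\rangle_\mu$. Using (14) and $\|k\|_\mu\le\sqrt R$,

$$2^m=\nabla_eu^\circ=\langle u^\circ,k\rangle_\mu\le\|k\|_{1,\mu}+\tfrac18\sqrt R\le\|k\|_{1,\mu}+\tfrac38\,2^m.$$

Hence $\sqrt R\ge\|k\|_\mu\ge\|k\|_{1,\mu}\ge2^{m-1}$. It follows that $f\le8\cdot4^{-m}/H\le\eta4^{-m}/4$, so Lemma 5 applies. The claim follows from

$$\frac{\|k\|_{1,\mu}^2\|k\|_\mu^2}R\ge\frac{4^m}{144},\qquad\frac{\|k\|_{1,\mu}\|k\|_\mu}{36R}\ge\frac1{1296}.\qquad∎$$

### C. Proof of Proposition 2

Let $r(i,j)=j$. The two states of row $1$ have mass $1/(2H)$ each and swap at every step. The two states of row $0$ share the remaining mass equally and never move.

Testing (2) with the two row indicators and with $j-\frac12$ verifies that

$$v^\star(i,j)=\frac12+\frac{j-1/2}{1+2\gamma}.$$

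On row $1$, therefore,

$$|\zeta|=\frac{(1+\gamma)H}{2(1+2\gamma)}-\frac12\ge\frac H3-\frac12\ge\frac H6.$$

Let $g=\sqrt H\,\mathbf 1\{i=1\}=\Phi x$, so that $\|x\|_\Sigma=1$. Since $g(s)=g(s')$ almost surely, $x^\top A=(1-\gamma)x^\top\Sigma$. Consequently,

$$x^\top\Sigma W\Sigma x=H^2\,\mathbb E[g(s)^2\zeta^2]\ge H^4/36.\qquad∎$$

By continuity, the same bound holds for irreducible aperiodic chains with any constant smaller than $1/36$.
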